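# How often can nice guys finish first? Sharp bounds for a four-player tournament with sabotage

Claude

*Autonomous unpublished manuscript*

**Abstract**

How large is the advantage of refusing to sabotage? Klunover (2020) showed that in interior equilibria of a four-player elimination tournament with linear effort costs, the two ethical players are more likely to supply the winner than their two unethical rivals. I determine the exact range of this probability in pure-strategy equilibrium, as the prize and the convex cost of sabotage vary. For Tullock contests with exponent at most one, it is the open interval from 1/2 to 0.5593…. For interior equilibria of contests with additive, symmetric, log-concave noise, where the strictly concave production function may also vary, the upper endpoint solves an explicit equation. It is about 0.915 for normal noise and 0.937 for uniform noise. Without log-concavity, every probability strictly between 1/2 and 1 occurs.

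## 1. Introduction

Competition for promotion rewards those who undermine their colleagues as well as those who outperform them (Lazear, 1989; Konrad, 2000). One might therefore expect hierarchies to select against people with scruples. Klunover (2020) gave a reason to expect the opposite. In his model, each of two semifinals pairs a hawk, who may sabotage, with a dove, who never does. A hawk who reaches the final will pay for sabotage there without improving her equilibrium chances. She therefore values the final less than a dove does, and competes less hard to reach it. As a result, the probability $P$ that the winner is a dove exceeds 1/2 in an interior equilibrium, under both the Tullock and the probit contest success function (CSF).

That result signs the effect but leaves its size open. In Klunover's two examples $P$ is about 0.509 and 0.505.[1] Is the effect necessarily so small, or can an organization with only two levels select ethical leaders reliably?

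I show that the answer depends sharply on the CSF. In a Tullock contest with exponent $r\le1$, no prize and no convex cost of sabotage gives $P\ge p^*=0.5593\ldots$ in a pure-strategy equilibrium, and every value in $(1/2,p^*)$ is attained. In a probit contest with symmetric log-concave noise, the values attained in interior pure-strategy equilibria form an interval $(1/2,p_G)$ as the prize, the cost and the production function vary. The endpoint depends on the shape of the noise but not on its variance. For the uniform noise of Klunover's second example it is about 0.937. Finally, for suitable symmetric noise that is not log-concave, $P$ can be arbitrarily close to one.

The first-order conditions alone do not give these bounds, which come from large deviations. The doves' advantage rests on the hawks spending heavily on sabotage in the final. But a hawk has the same technology in the semifinal, and it must not pay her to use it on the same scale there. The constructions show that the few deviations used in the bounds are the only obstacles. They also give a family of probit tournaments in which equilibrium is verified against all deviations. For this CSF, Klunover (2020) treats existence only by example.

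The closest earlier work is Klunover (2020), from which I take the model and its first-order analysis. I know of no earlier bound on the size of his effect. The role of continuation values in elimination tournaments goes back to Rosen (1986). Other dynamic effects of sabotage are studied by Amegashie and Runkel (2007), Gürtler and Münster (2010) and Ishida (2012), and Chowdhury and Gürtler (2015) survey the field. That large deviations can destroy the first-order solution of a tournament has been known since Lazear and Rosen (1981) and Nalebuff and Stiglitz (1983).[2]

Section 2 recalls the model. Section 3 states the upper bounds, and Section 4 shows that they cannot be lowered. Section 5 evaluates them in examples, and Section 6 offers some closing remarks. The proofs are collected in the appendix.

---

[1] The value reported for the first example is 0.534. This appears to be an arithmetical slip: equation (16) of that paper gives an effort ratio of about 1.036 rather than 1.147, and hence $P\approx0.509$.

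[2] Ryvkin and Drugov (2020) study how the shape of the noise affects effort. Hegarty et al. (2018) ask which winning probabilities a tournament can produce when the odds in each match are exogenous and the format varies.

## 2. The model

There are two hawks and two doves, all risk neutral. Each semifinal pairs a hawk with a dove, the semifinals are played simultaneously, and their winners meet in a final for a prize $v>0$. In every match, player $i$ chooses productive effort $x_i\ge0$ at cost $x_i$. A hawk simultaneously chooses sabotage $s_i\ge0$ at cost $c(s_i)$, while a dove has $s_i=0$. The function $c$ is the same for both hawks and both stages. It is *admissible*, meaning that $c(0)=c'(0)=0$ and $c''>0$ on $(0,\infty)$.

The effective effort of $i$ against $j$ is $b_i=(x_i-s_j)^+$, where $a^+=\max\{a,0\}$. One of the following two CSFs is used in all matches.

a. Under the Tullock CSF (Tullock, 1980), $i$ wins with probability

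$$\frac{b_i^r}{b_i^r+b_j^r},\qquad 0<r\le1,\tag{1}$$

or with probability 1/2 if $b_i=b_j=0$.

b. Under the probit CSF (Lazear and Rosen, 1981; Dixit, 1987), a player's performance is her *output* $f(b_i)$ plus i.i.d. symmetric noise. Player $i$ wins with probability

$$G\big(f(b_i)-f(b_j)\big),\tag{2}$$

where $G$ is the distribution function of the difference between two noise terms. The production function $f$ is continuous on $[0,\infty)$, with $f'>0$ and $f''<0$ on $(0,\infty)$.

I call $G$ *regular* if it has a finite mean and an even, Lipschitz density $g$ that is nonincreasing on $[0,\infty)$. If the noise has a log-concave density, then $G$ is regular and $g$ is log-concave.[3]

Throughout, SPE means subgame perfect equilibrium in pure strategies. An SPE is *interior* if, in every match and after every history, both effective efforts and every hawk's sabotage are positive.

---

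[3] Convolution preserves log-concavity (Prékopa, 1973). A log-concave density is bounded, has bounded variation and has exponentially decaying tails. This gives the Lipschitz property and the finite mean.

## 3. Main results

Let $p$ be the probability that the dove wins a given semifinal, let $q=1-p$, and let $p'$ be the corresponding probability in the other semifinal. Let $s$ be the hawk's sabotage in the given semifinal, and put

$$\sigma=c'^{-1}(1),\qquad \gamma=c(\sigma)<\sigma .$$

The first lemma restates the analysis of Klunover (2020), allowing for $p\ne p'$, and adds inequality (4). That sabotage in the final is independent of the prize was noted by Konrad (2009).

**Lemma 1** *Consider an interior SPE under (1), or under (2) with regular $G$. In every final, both players have the same effective effort $b^*$, which does not depend on their types, and every hawk chooses sabotage $\sigma$. With $W=v/2-b^*$, the values of winning the given semifinal to the dove and to the hawk are, respectively,*

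$$B=W-(1-p')\sigma,\qquad A=B-\gamma.\tag{3}$$

*Moreover, $c'(s)=A/B$, $p>1/2$, $P=(p+p')/2$, and*

$$B/A<1+1/p'<3.\tag{4}$$

To define the Tullock bound, put $\theta=v/(1+v)$ and

$$\bar\ell(\kappa,v)=\theta\kappa+\theta(1-\theta)\kappa^2,\qquad \bar E(\kappa,v)=\theta\kappa-\theta(1-\theta)\kappa^2,\qquad C(p)=q^2-\Big(1-\frac p{\sqrt q}\Big)^2 .$$

**Lemma 2** *The system*

$$v=4\Big(\frac pq+p^3+q\,\bar\ell(p-q,v)\Big),\qquad \frac pq-1=C(p)+\bar E(p-q,v)\tag{5}$$

*has exactly one solution $(p^*,v^*)$ with $1/2\le p^*\le0.56$ and $v^*\ge4$. It satisfies $0.559<p^*<0.560$.*

Numerically, $p^*\approx0.5593$ and $v^*\approx5.96$.

**Proposition 1** *Under (1), for every $r\in(0,1]$, every admissible $c$ and every $v>0$, there is at most one SPE. If it exists, it is interior and $1/2<P<p^*$.*

To read (5), let $r=1$ and choose units so that $A=1$. The left side of the second equation is then $\gamma$, the expenditure on sabotage in the final that is needed to sustain the odds $p/q$. The right side is the most that this expenditure can be. The first $s$ units of sabotage cost at most $C(p)$, since otherwise the hawk would stop sabotaging in the semifinal or the dove would withdraw from it. The remaining $\sigma-s$ units cost at most $\bar E$, since a hawk must be willing to buy them in the final and unwilling to buy them in the semifinal.

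Now consider (2). For $p\in(1/2,1)$, let $\Delta=G^{-1}(p)$ be the lead in output that wins with probability $p$. Regularity implies $g(\Delta)>0$. Define

$$M=\max_{0\le\tau\le\Delta}\frac{G(\tau)-G(-\Delta)}{\tau+\Delta},\qquad \rho(p)=\frac{M}{g(\Delta)}.\tag{6}$$

For a player who trails by $\Delta$, the index $\rho$ is the ratio of the best average return on a large increase in output to the return on a marginal one. It is unchanged when the noise is rescaled.

**Proposition 2** *Consider (2) with regular $G$, any production function $f$, any admissible $c$ and any $v>0$.*

*(a) Every interior SPE satisfies $\rho(p)<1+1/p'$.*

*(b) If $g$ is log-concave, then the equation*

$$\rho(p)=1+1/p\tag{7}$$

*has a unique root $p_G\in(1/2,1)$, and $\rho(p)<1+1/p$ exactly when $p<p_G$. Every interior SPE, whether or not $p=p'$, has $1/2<P<p_G$.*

The idea is that a trailing hawk can catch up by working and then move ahead by sabotaging. Both steps cost her at most the dove's marginal cost per unit of output. She refrains only if her stake is much smaller than the dove's, and (4) limits how much smaller it can be.

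## 4. Existence

The next two propositions show that the bounds are exact.

**Proposition 3** *Consider (1) with $r=1$. For every $p\in(1/2,p^*)$, there are a prize and a smooth admissible $c$ for which an SPE exists and has $P=p$.*

**Proposition 4** *Consider (2) with regular $G$, and let $p\in(1/2,1)$ satisfy $\rho(p)<1+1/p$. There are a prize, a smooth production function and a smooth admissible $c$ for which there is an interior SPE in which each dove wins her semifinal with probability $p$. In particular, $P=p$.*

Thus the set of equilibrium values of $P$ is exactly $(1/2,p^*)$ for the Tullock family. For interior equilibria under a given regular $G$ with log-concave density, it is exactly $(1/2,p_G)$. For every regular $G$, Propositions 2(a) and 4 characterize the values attainable in interior equilibria with $p=p'$. Uniqueness of equilibrium is not claimed in Proposition 4.

No bound below one holds for all noise distributions.

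**Proposition 5** *For every $p\in(1/2,1)$, there is a smooth symmetric noise density with regular $G$ such that, for some prize, production function and admissible $c$, there is an interior SPE with $P=p$.*

## 5. Examples

**Example 1** Let $r=1$ and $A=1$. As $p\to p^*$, the equilibria of Proposition 3 approach $v\approx5.96$, $B\approx1.269$, $s\approx0.397$ and $\sigma\approx0.500$. The limiting marginal cost of sabotage rises from 0.19 to 0.79 on $(0,s)$, rises from 0.93 to 1 on $(s,\sigma)$, and is prohibitive beyond $\sigma$.

A quadratic cost does much less for the doves. If $c(t)=t^2/(2\sigma)$, then $\sigma=2(B-1)$, $s=\sigma/B$ and $B=p/q$. The dove's effective effort in the semifinal is $p^2$. Eliminating it would cost the hawk a further $pq+p^4/(2\sigma)$ and gain her $p+pq$. Equilibrium therefore requires $4(2p-1)\le p^3q$, which gives $P<0.509$.

**Example 2** Let the noise be uniform, scaled so that $g(y)=(1-|y|)^+$. The maximum in (6) is at $\tau=(\sqrt2-1)\Delta$, and $M=1-\tau$. With $u=1-\Delta$, equation (7) becomes

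$$(2-\sqrt2)(1-u)(1-u^2/2)=u .$$

Hence $u\approx0.3544$ and $p_G=1-u^2/2\approx0.937$.

Solving (7) numerically gives $p_G\approx0.915$ for normal $G$ and $p_G\approx0.895$ for logistic $G$. The Tullock CSF is formally (2) with logistic $G$ and $f(b)=r\ln b$. Its low ceiling is therefore due to the logarithmic production function, since the same noise allows 0.895.

## 6. Conclusion

The Tullock and probit models agree on the direction of Klunover's effect, but not on its possible size. In pure-strategy equilibrium, the first never lets the doves win 56% of the time. The second allows more than 90% with normal or uniform noise, and anything short of certainty with other noise. The constructions use sharply curved cost and production functions, so they describe what the model permits and need not be typical. Mixed strategies and nonlinear costs of productive effort are not covered here.

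## Appendix

### Proof of Lemma 1

Consider an interior equilibrium of a match with stakes $V_i,V_j$ and winning probabilities $p_i,p_j$. The first-order condition for productive effort is $V_i\,\partial p_i/\partial b_i=1$. That for a hawk's sabotage is $c'(s_i)=V_i\,\partial p_j/\partial b_j=V_i/V_j$. The effort condition reads

$$b_i=rp_ip_jV_i\ \text{ under (1)},\qquad V_i\,g\big(f(b_i)-f(b_j)\big)f'(b_i)=1\ \text{ under (2)}.\tag{A.1}$$

In both cases, equal stakes give equal and uniquely determined effective efforts, and a larger stake gives a larger effective effort.

A finalist's payoff is therefore $W$, less $\sigma$ if her rival is a hawk, and less $\gamma$ if she is a hawk herself. This gives (3), and hence $p>1/2$ and likewise $p'>1/2$. Each final is even, so $P=(p+p')/2$.

A hawk who meets a hawk in the final can do nothing, so $W\ge\sigma+\gamma$. Thus $A\ge p'\sigma>p'\gamma$, which gives (4). QED

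### Proof of Lemma 2

For $0\le\kappa\le1/4$, the partial derivatives of $\bar\ell$ and $\bar E$ lie in $[0,1]$ with respect to $\kappa$ and in $[0,5/16]$ with respect to $\theta$. Hence both functions are nondecreasing in $\kappa$ and $v$, and

$$\partial_\kappa\bar\ell,\ \partial_\kappa\bar E\le1,\qquad \partial_v\bar\ell,\ \partial_v\bar E\le1/80\quad\text{for }v\ge4.\tag{A.2}$$

Let $p\in[1/2,0.56]$. The right side of the first equation in (5) is a contraction of $[4,\infty)$ with constant at most 1/40. Its fixed point $v(p)$ is smooth and satisfies

$$|v'|\le\tfrac{40}{39}\cdot4\,(q^{-2}+3p^2+1)<30.$$

Define

$$F(p)=p/q-1-C(p)-\bar E\big(p-q,v(p)\big),\qquad w(p)=1-p/\sqrt q .$$

On this interval $0<w<0.293$. Also $|w'|=(1+q)/(2q^{3/2})<3$, a bound that remains valid up to $p=0.622$. Therefore

$$F'\ge q^{-2}+2q-6w-2-\tfrac{30}{80}>0 .$$

At $p=0.559$ and $p=0.560$, the inequalities $0.8\kappa\le\bar\ell\le\kappa$ give $5.9<v(p)<6.1$, so $0.855<\theta<0.860$. At the first point, $p/q-1-C<0.0982$ and $\bar E>0.099$. At the second, $p/q-1-C>0.103$ and $\bar E<0.102$. So $F$ changes sign between them. QED

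### Proof of Proposition 1

*Step 1: every SPE is interior, and there is at most one.* If exactly one effective effort in a match is positive, that player can profitably lower it. If both are zero, then $s_i=x_j$ for both players, because excess sabotage is wasted. A player with a positive stake can then win for sure with slightly more effort. The stakes in a final are positive, so both effective efforts there are positive. Sabotage is then positive as well, because $c'(0)=0$. The computation in Lemma 1 now gives $B\ge\gamma>0$, and the same argument applies to the semifinals.

By (A.1), $p/q=(B/A)^r$. Together with (3), this expresses $p$ as a function of $p'$, and $p'$ as the same function of $p$. On $[1/2,1]$ its derivative has absolute value $rpq(\sigma/A)(\gamma/B)\le1/2$. Hence $p=p'=P$, and this number is unique. It determines all efforts.

*Step 2: four deviations.* Since (1) is homogeneous of degree zero, I may divide the prize and all efforts by $A$, and replace $c(t)$ by $c(At)/A$. So let $A=1$. Then $B=(p/q)^{1/r}$, the dove's effective effort in the semifinal is $b_D=rpqB$, and $b^*=rv/4$. Put

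$$\ell=\sigma-s>0,\qquad E=c(\sigma)-c(s)<\ell .$$

By (3),

$$B-1=c(s)+E,\qquad v=\frac4{2-r}\,(B+qs+q\ell).\tag{A.3}$$

Let $\Phi_r(z)=\sup_{b>0}\{b^r/(b^r+z^r)-b\}$ be the value of competing for a unit prize against effective effort $z$. For $r=1$ it equals $(1-\sqrt z)^2$ on $[0,1]$ and zero beyond. When the best response $b$ is positive, write $\xi=b/z$ and $\pi=\xi^r/(1+\xi^r)$. The first-order condition and the envelope theorem give

$$z=z_r(\xi):=\frac{r\pi(1-\pi)}{\xi},\qquad \Phi_r(z)=\varphi(\pi):=\pi^2+(1-r)\pi(1-\pi),\qquad \Phi_r'(z)=-\xi.\tag{A.4}$$

The function $z_r$ is strictly decreasing. So $\Phi_r$ is convex, and strictly convex where it is positive. Note that $b_D=z_r(1/B)$ and $b^*=vz_r(1)$. Define

$$X_r(d)=\Phi_r\big(z_r(1/B)-d\big)-\Phi_r\big(z_r(1/B)\big),\qquad Y_r(d)=v\big[\Phi_r(z_r(1))-\Phi_r\big(z_r(1)+d/v\big)\big].$$

Before sabotage costs, $X_r(d)$ is the hawk's gain from $d$ more units of sabotage in the semifinal. Similarly, $Y_r(d)$ is her loss from $d$ fewer units in a final against a dove.

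The dove can withdraw from the semifinal, so

$$b_D+s\le pB.\tag{A.5}$$

The hawk can refrain from sabotage in the semifinal, so

$$c(s)\le\Phi_r(b_D)-\Phi_r(b_D+s)\le\Phi_r(b_D)-\Phi_r(pB).\tag{A.6}$$

She can also sabotage more in the semifinal, or choose $s$ instead of $\sigma$ in a final against a dove. Hence

$$X_r(d)\le c(s+d)-c(s)\ \ \text{for }0\le d\le b_D,\qquad E\le Y_r(\ell).\tag{A.7}$$

*Step 3: a rough bound.* If $\ell\ge b_D$, then (A.7) with $d=b_D$ gives $p+rpq\le rpqB$. This means $B\ge1+1/(rq)>3$, contrary to (4). Thus $E<\ell<b_D\le B/4$.

For $z\ge b_D$, (A.4) gives $-z\Phi_r'(z)\le rpq$. By (A.6), $c(s)\le rpq\ln(1/(rq))\le p/e$. Since $p\le B/(1+B)$, (A.3) yields

$$\frac{3B}4-1<\frac{B}{e(1+B)}.$$

It follows that $B<1.64<\sqrt e$. Hence $p<0.622$ and $\kappa:=(B-1)/(B+1)<1/4$.

*Step 4: $\ell\le\bar\ell(\kappa,v)$ and $E\le\bar E(\kappa,v)$.* Keep $B$ and $v$ fixed, and consider $X_1$ and $Y_1$. Since $z_1(1/B)=(1+\kappa)^2/4$ and $\theta/v=1-\theta$,

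$$z_1(1/B)-\bar\ell=\Big(\frac{1+\kappa}2-\theta\kappa\Big)^2,\qquad z_1(1)+\frac{\bar\ell}v=\Big(\frac12+(1-\theta)\kappa\Big)^2 .$$

Substitution gives

$$X_1(\bar\ell)=Y_1(\bar\ell)=\bar E.\tag{A.8}$$

Because $v>2$, we have $\theta>1/2$. The two squares therefore lie between $z_1(B)=(1-\kappa)^2/4$ and $z_1(1/B)$. So the slopes of $X_1$ and $Y_1$ on $[0,\bar\ell]$ lie in $[1/B,B]$.

For $\xi\in[1/B,B]$, put $a=\ln\xi$ and $T=\tanh(ra/2)=2\pi-1$. Then $|a|\le1/2$, $|T|\le1/4$, and

$$-z_r'(\xi)=\frac{r(1-T^2)(1+rT)}{4\xi^2}.$$

The derivative of the logarithm of this expression with respect to $r$ is

$$\frac1r-aT+\frac{T+ra(1-T^2)/2}{1+rT}\ \ge\ 1-\frac18-\frac23>0 .$$

Thus $|z_r'|\le|z_1'|$ on $[1/B,B]$.

Let $d\le\min\{\ell,\bar\ell\}$ and $\xi=X_1'(d)$. Then $d=z_1(1/B)-z_1(\xi)\ge z_r(1/B)-z_r(\xi)$, so $X_r'(d)\ge\xi$. In the same way, $Y_r'(d)\le Y_1'(d)$. Hence $X_r\ge X_1$ and $Y_r\le Y_1$ on this range.

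If $\ell>\bar\ell$, it follows that $(X_r-Y_r)(\bar\ell)\ge0$. But $X_r-Y_r$ is strictly convex and vanishes at zero, so $X_r(\ell)>Y_r(\ell)$. This contradicts (A.7). Therefore $\ell\le\bar\ell$, and $E\le Y_r(\ell)\le Y_1(\bar\ell)=\bar E$.

*Step 5: a bound on $c(s)$.* Suppose from now on that $p\ge p^*$. Let $q^*$, $B^*=p^*/q^*$, $w^*$, $C^*$, $\kappa^*$, $\ell^*$ and $E^*$ be the values of $q$, $p/q$, $w$, $C$, $p-q$, $\bar\ell$ and $\bar E$ at $(p^*,v^*)$. By Lemma 2,

$$1.2675<B^*<1.273,\qquad 0.1557<w^*<0.1583 .$$

Put $\varepsilon=B-B^*$. Since $B\ge p/q+(1-r)(p/q)\ln(p/q)$, $qq^*<1/5$ and $B^*\ln B^*>0.3$,

$$\varepsilon\ge5(p-p^*)+0.3(1-r)\ge0.\tag{A.9}$$

I claim that $\Phi_r(pB)\ge\varphi(w^+)$, where $w=1-p/\sqrt q\le w^*$. This is clear if $w\le0$. Otherwise, let $z$ correspond to $\pi=w$ in (A.4). Since $\sqrt q/w>0.61/0.1583>e$,

$$\frac z{pB}=r\Big(\frac{\sqrt q}w\Big)^{1/r-1}\ge re^{1/r-1}\ge1,$$

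which proves the claim. By (A.6), $c(s)\le\varphi(q)-\varphi(w^+)$.

The function $\varphi$ is increasing and convex, and $\varphi'(w^*)\le1$. Also $q>w^*$ and $w^*-w^+\le3(p-p^*)$. Hence

$$[\varphi(w^*)-\varphi(w^+)]-[\varphi(q^*)-\varphi(q)]\le(3-1)\,\varphi'(w^*)(p-p^*)\le2(p-p^*).$$

Furthermore,

$$\varphi(q^*)-\varphi(w^*)=C^*+(1-r)\big[p^*q^*-w^*(1-w^*)\big]\le C^*+0.12(1-r).$$

Adding these inequalities and using (A.9) gives

$$c(s)\le C^*+0.4\,\varepsilon.\tag{A.10}$$

*Step 6: a bound on $E$, and the contradiction.* Let $\omega=(v-v^*)^+$. We have $\kappa-\kappa^*\le2\varepsilon/(1+B^*)^2\le0.4\varepsilon$. Step 4 and (A.2) then give

$$\ell\le\ell^*+0.4\varepsilon+\omega/80,\qquad E\le E^*+0.4\varepsilon+\omega/80.\tag{A.11}$$

By (A.5), $qs\le p^2qB+(1-r)pq^2B$. For $p\ge1/2$, both $p^2q$ and its derivative are at most 1/4, and $pq^2\le1/8$. So, by (A.9),

$$qs\le(p^*)^3+\varepsilon/4+0.32(p-p^*)+0.205(1-r)\le(p^*)^3+\varepsilon .$$

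Now compare (A.3) with the first equation in (5), using $2-r\ge1$. This gives

$$\omega\le4(\varepsilon+\varepsilon+0.2\varepsilon+\omega/160),$$

so $\omega\le10\varepsilon$. By (A.11), $E\le E^*+0.525\varepsilon$. Together with (A.3), (A.10) and $B^*-1=C^*+E^*$, this yields $\varepsilon\le0.925\varepsilon$.

Hence $\varepsilon=0$, and by (A.9), $r=1$ and $p=p^*$. In that case $b_D+s\le p^2/q<1$, so $\Phi_1'(b_D+s)<0$. Since $c'(0)=0$, a little sabotage is strictly better for the hawk than none. Thus (A.6) and (A.10) are strict, and $B-1<C^*+E^*=B^*-1$. This contradicts $\varepsilon=0$. QED

### Proof of Proposition 2

Let

$$R=\frac{p-1/2}{\Delta g(\Delta)}\ge1 .$$

For $0\le\tau\le\Delta$,

$$G(\tau)-G(-\Delta)\le2p-1-(\Delta-\tau)g(\Delta)=g(\Delta)\big[(2R-1)\Delta+\tau\big].$$

Together with the choice $\tau=0$ in (6), this gives

$$R\le\rho\le2R-1.\tag{A.12}$$

(a) The claim is immediate if $\rho(p)\le2$, since (A.1) implies $p'<1$. Suppose that $\rho(p)>2$, so that $R>3/2$. Let $b_H<b_D$ be the effective efforts in the semifinal, and let $n=Bg(\Delta)$. By (A.1), $f'\ge1/n$ on $[b_H,b_D]$.

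The hawk can match the dove's output at an additional cost of at most $n\Delta$. Hence $A(p-1/2)\le n\Delta$, that is, $A\le B/R$. Her payoff is nonnegative, so $c(s)\le qA$. Since $c'\le1$ on $[s,\sigma]$,

$$\sigma-s\ \ge\ \gamma-c(s)\ \ge\ B-(1+q)A\ \ge\ \frac BR(R-1-q)\ >\ \frac BR\Big(p-\frac12\Big)=n\Delta .$$

Let $\tau$ attain the maximum in (6). Lowering the dove's output by $\tau$ takes at most $n\tau\le n\Delta$ further units of sabotage. By the last display, each of these units costs at most one. If the hawk does this and also raises her own output by $\Delta$, she gains $AM(\Delta+\tau)$ and pays at most $n(\Delta+\tau)$. Thus $AM\le n$, that is, $\rho(p)\le B/A$. Now apply (4).

(b) The function $\rho$ is continuous. I first show that its lower right Dini derivative satisfies

$$D_+\rho(p)\ge\frac3{2p-1}\qquad\text{whenever }\rho(p)\ge2.\tag{A.13}$$

Let $\tau$ attain the maximum in (6), let $t=\Delta+\tau$, and let $a$ be the right derivative of $-\ln g$ at $\Delta$. By symmetry and log-concavity, $g(u-\Delta)\le g(\Delta)e^{au}$ for $u\ge0$. Hence $2\le\rho\le\int_0^1e^{atu}du$, which forces $at>5/4$.

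Now increase $\Delta$ while holding $\tau$ fixed. This shows that the lower right derivative of $\rho$ with respect to $\Delta$ is at least

$$\frac{1-\rho+\rho at}t\ge\frac3{2t}.$$

Since $dp/d\Delta=g(\Delta)\le M/2$ and $tM\le2p-1$, (A.13) follows.

As $p\to1/2$, $\rho\to1$. As $p\to1$, $\Delta g(\Delta)\to0$, so $\rho\ge R\to\infty$. By (A.13), $\rho$ is strictly increasing once it reaches 2, while $1+1/p$ is decreasing and exceeds 2. This proves the claims about (7).

Suppose that an interior SPE has $p\ge p'$ and $p+p'\ge2p_G$. If $p'\ge p_G$, then $\rho(p)\ge1+1/p_G\ge1+1/p'$, contrary to (a). Otherwise, let $\tilde p=2p_G-p'\in(p_G,p]$. Since $p'>1/2$,

$$2\tilde p-1\le\min\{1,\,4p_G-2\}\le\tfrac32p_G\le3p_Gp'.$$

By (A.13),

$$\rho(p)\ge\rho(\tilde p)\ge1+\frac1{p_G}+\frac{3(p_G-p')}{2\tilde p-1}\ge1+\frac1{p'},$$

which again contradicts (a). QED

### An auxiliary lemma

Both constructions first find a suitable sabotage cost with kinks and then smooth it. In the following lemma, $U(t)$ stands for the best payoff that a hawk can obtain in a given match with sabotage $t$, before paying $c(t)$.

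**Lemma 3** *Let $0<s<\sigma$. Let $\mu:[0,\sigma]\to(0,1)$ be nondecreasing with $\mu(s-)<\lambda<\mu(s+)$, and put $\hat c(t)=\int_0^t\mu$. Consider finitely many bounded continuous functions $U$ on $[0,\infty)$, each with a target $(t_U,\lambda_U)$ equal to $(s,\lambda)$ or $(\sigma,1)$. Suppose that for each of them:*

*(i) $U(t)\le U(t_U)+\lambda_U(t-t_U)+K(t-t_U)^2$ near $t_U$, for some $K>0$;*

*(ii) $t_U$ is the unique maximizer of $U-\hat c$ on $[0,\sigma]$.*

*Then there is a smooth admissible $c$ with $c(\sigma)=\hat c(\sigma)$ and $c'(\sigma)=1$ such that each $t_U$ maximizes $U-c$ on $[0,\infty)$.*

*Proof.* Since the functions are bounded, $K$ can be enlarged so that (i) holds for all $t\ge0$ and all $U$. Choose $0<\delta<\min\{s,(\sigma-s)/2\}$ such that $2K\delta$ is smaller than each of $\lambda-\mu(s-)$, $\mu(s+)-\lambda$ and $1-\mu(\sigma)$. By (ii), there is $\eta>0$ such that each $U-\hat c$ is at least $\eta$ below its maximum at all $t\in[0,\sigma]$ with $|t-t_U|\ge\delta$.

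Choose a smooth function $c'$ on $[0,\sigma]$, with positive derivative, such that:

- $c'(0)=0$, $c'(s)=\lambda$ and $c'(\sigma)=1$;
- $|c'(t)-\lambda_U|\ge2K|t-t_U|$ within distance $\delta$ of each target;
- $\int_0^\sigma|c'-\mu|<\eta/2$;
- $\int_0^\sigma c'=\hat c(\sigma)$.

The first three conditions can be met because $\mu$ satisfies the second with room to spare, so that the prescribed values can be reached on arbitrarily short intervals. By starting from a multiple of $\mu$ slightly above or slightly below one, they can be met with the integral on either side of $\hat c(\sigma)$. A convex combination of two such functions meets all four.

Let $c(t)=\int_0^tc'$. On $[0,\sigma]$, no point within $\delta$ of $t_U$ is better than $t_U$, by (i) and the second condition. Every other point is worse by more than $\eta/2$, by the third.

Take $\delta'>0$ such that every $U$ is at most $U(\sigma)+\eta/2$ on $[\sigma,\sigma+\delta']$. Extend $c$ smoothly, with $c''>0$, so that $c'(t)\ge1+2K(t-\sigma)$ for $t\ge\sigma$ and so that $c(\sigma+\delta')-c(\sigma)$ exceeds the oscillation of every $U$. The first property excludes $t>\sigma$ when the target is $\sigma$. The second, with the choice of $\delta'$, excludes it when the target is $s$. QED

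### Proof of Proposition 3

Fix $p\in(1/2,p^*)$, and put

$$B=p/q,\qquad\gamma=B-1,\qquad\kappa=p-q,\qquad s=p^3/q,\qquad \ell_0=\bar\ell(\kappa,v(p)).$$

For $\ell\in(0,\ell_0)$, let $\sigma=s+\ell$, $W=B+q\sigma$ and $v=4W=v(p)-4q(\ell_0-\ell)$. By (A.2), $\bar\ell(\kappa,v)\ge\ell_0-(\ell_0-\ell)/40>\ell$.

Write $X=X_1(\ell)$ and $Y=Y_1(\ell)$. Identity (A.8) and strict convexity give $X<Y$. Also $Y\le\ell<\kappa<\gamma$. As $\ell\to\ell_0$, $Y$ tends to $\bar E(\kappa,v(p))$. Since $F(p)<0$, I can fix $\ell$ so that

$$X<Y<\gamma<C(p)+Y.\tag{A.14}$$

The proposed strategies are as follows. In a semifinal, the hawk chooses effort $pq$ and sabotage $s$, and the dove chooses effort $p^2+s=p^2/q<1$. In a final, every hawk chooses sabotage $\sigma$, and every player chooses the effort that makes her effective effort $W$. If $c(\sigma)=\gamma$, then the stakes in a semifinal are 1 and $B$, and the dove wins it with probability $p$.

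*The doves.* A dove's payoff is concave in her effort once that effort exceeds the sabotage she faces, and her first-order conditions hold. Below that level, her best choice is zero effort, with payoff zero. Her payoff is $pB-p^2-s=0$ in the semifinal and at least $W-\sigma$ in the final. Since $s<0.4$ and $\ell<0.12$,

$$W-2\sigma\ge1-(2-q)\sigma>0 .$$

So the doves' choices are optimal.

*The hawks.* In the semifinal and in a final against a dove, a hawk's payoff functions are, respectively,

$$U_1(t)=\Phi_1\big((p^2+s-t)^+\big),\qquad U_2(t)=v\,\Phi_1\big((W+\sigma-t)^+/v\big).$$

In a final against a hawk, her payoff function is $U_2-\sigma$. To see this, note that $U_2\ge W-\sigma>\sigma$. Zero effective effort yields at most zero, unless the rival's effort is eliminated, in which case it yields at most $v/2<v-\sigma$.

Both $U_1$ and $U_2$ are smooth, strictly increasing and convex on a neighborhood of $[0,\sigma]$. They satisfy $U_1'(s)=q/p=:\lambda$ and $U_2'(\sigma)=1$, so condition (i) of Lemma 3 holds. Also

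$$U_1(s)-U_1(0)=C(p),\qquad U_1(\sigma)-U_1(s)=X,\qquad U_2(\sigma)-U_2(s)=Y.$$

Since $\sqrt q>2p^2$ for $p\le0.56$, on $[0,\sigma]$ we have

$$U_1''\ge\frac{q^{3/2}}{2p^3}>\frac qp\ge\frac1W\ge U_2''.$$

So $U_1-U_2$ is convex there. As $X<Y$, this implies $U_1'<U_2'$ on $[0,s]$.

By (A.14), there are $\alpha,\beta\in(0,1)$, with $\beta$ close to one, such that

$$\beta Y>X,\qquad \beta U_2'(s)>\lambda,\qquad \alpha C(p)+\beta Y=\gamma .$$

Let $\mu=\alpha U_1'$ on $[0,s)$ and $\mu=\beta U_2'$ on $[s,\sigma]$. Then $\hat c(\sigma)=\gamma$, and $U_2-\hat c$ is strictly increasing on $[0,\sigma]$. The function $U_1-\hat c$ is strictly increasing on $[0,s]$, convex on $[s,\sigma]$, and smaller at $\sigma$ than at $s$. Thus condition (ii) holds, and Lemma 3 supplies the required $c$. QED

### Proof of Proposition 4

I construct $k=f^{-1}$, the effective effort needed for a given output. The stakes in a semifinal will be 1 and $B$.

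*Step 1: constants.* Choose $B\in(\rho(p),1+1/p)$, and put $\gamma=B-1$, $\lambda=1/B$ and $n=Bg(\Delta)$. Then $n>M$. Choose $M_1$ and $m$, then $\sigma$, then $\nu$, and then $\zeta>0$, so that

$$M<M_1<m<n,\qquad \gamma<\sigma<\frac1p,\qquad \frac{M_1}m<\frac\gamma\sigma<\nu<1,\qquad g(2\zeta)>\nu g(0).$$

Note that $\lambda<M_1/m$, because $M\ge g(\Delta)$. Put $W=B+q\sigma$, so that $W-\sigma-\gamma=1-p\sigma>0$.

Let $\Lambda$ be a Lipschitz constant for $g$, and let $\Gamma(u)=G(u-\Delta)-G(-\Delta)$. Then $\Gamma(u)\le Mu$ for all $u\ge0$. This holds by (6) on $[\Delta,2\Delta]$, by convexity on $[0,\Delta]$, and because $\Gamma'\le g(\Delta)\le M$ beyond $2\Delta$. Define

$$h(u)=\min\{M_1,\ g(\Delta)+K_1u\},\qquad J(u)=\int_0^uh .$$

For sufficiently large $K_1\ge\Lambda$,

$$J\ge\Gamma\quad\text{on }\mathbb R.\tag{A.15}$$

Indeed, $h\le\Gamma'$ for $u\le0$, and $h\ge\Gamma'$ for $0\le u\le u_0:=(M_1-g(\Delta))/\Lambda$. For $u\ge u_0$, we have $J(u)\ge M_1u-M_1^2/(2K_1)\ge Mu$ once $K_1$ is large.

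Choose $y_H\in(0,\Delta)$ so small that $h(-y_H)>0$ and $m(y_H+\Delta)<n\Delta$. Put $y_D=y_H+\Delta$. Finally, let $v$ be large, and put

$$b^*=v/2-W,\qquad y^*=\frac{2v}{5n},\qquad K_2=\max\{2v\Lambda,\ (vg(0))^2\}.$$

*Step 2: the production function.* Choose a smooth $k$ on $[0,\infty)$, with $k(0)=0$, $k'>0$ and $k''>0$, such that:

(k1) $k'(y_H)=g(\Delta)$, $k''(y_H)>K_1$, and $k'(y)-h(y-y_H)$ has the sign of $y-y_H$;

(k2) $k'(y_D)=n$ and $k(y_D)=my_D$;

(k3) $k'(y^*)=vg(0)$, $k(y^*)=b^*$, and $k'(y)\le\max\{3n/2,\ vg(0)-K_2(y^*-y)\}$ for $y\le y^*$;

(k4) $k'<vg(2\zeta)/\nu$ everywhere.

The conditions on $k'$ are compatible, since $g(\Delta)<M_1<n<vg(0)<vg(2\zeta)/\nu$. Subject to them, the integral of $k'$ over $[0,y_D]$ can be made smaller than $my_D$, by keeping $k'$ close to $h(\cdot-y_H)$ until just before $y_D$. It can be made larger than $my_D$, by keeping $k'$ close to $n$ from just after $y_H$. Likewise, the average of $k'$ over $[y_D,y^*]$ can be any number in $(n,3n/2)$, and the required average tends to $5n/4$ as $v\to\infty$. So $k$ exists for large $v$. Let $f=k^{-1}$ and $b_D=k(y_D)$.

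The proposed strategies involve a small $s>0$, to be chosen below. In a semifinal, the hawk chooses effort $k(y_H)$ and sabotage $s$, and the dove chooses effort $b_D+s$. In a final, every hawk chooses sabotage $\sigma$, and all effective efforts are $b^*$. If $c(\sigma)=\gamma$, then the stakes in a semifinal are 1 and $B$, and the dove wins it with probability $G(\Delta)=p$.

*Step 3: the semifinal.* With output $y$, the dove receives $BG(y-y_H)-k(y)-s$. For $0\le y<y_D$ we have $|y-y_H|\le\Delta$, so $Bg(y-y_H)\ge n>k'(y)$. For $y>y_D$ both inequalities are reversed. Thus $y_D$ is the unique best output. Withdrawing saves only $s$ relative to output zero, so it is unprofitable when $s$ is small.

With sabotage $s+d$, the hawk's best payoff before sabotage costs is

$$V(d)=\max_{y\ge0}\big\{G\big(y-f((b_D-d)^+)\big)-k(y)\big\}.$$

This function does not depend on $s$. By (k1) and (A.15), $k(y_H+u)-k(y_H)>J(u)\ge\Gamma(u)$ for $u\ne0$. So $y_H$ is the unique maximizer when $d=0$.

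For $d\ge0$, the dove's output falls by some $\delta\le d\,y_D/b_D=d/m$, because $f$ is concave and $f(0)=0$. With output $y_H+u$, the hawk then gains at most $J(u+\delta)-J(u)\le M_1\delta$. Hence

$$V(d)-V(0)\le(M_1/m)\,d\qquad(d\ge0).\tag{A.16}$$

*Step 4: the final.* Let $S(y,y')=vG(y-y')-k(y)$, so that $S(y^*,y^*)=W$. I claim that for large $v$,

$$S(y,y^*)<W-\sigma-\gamma\qquad(0\le y\le y^*-\zeta).\tag{A.17}$$

The right side is a positive constant. For $y\le y^*/2$, the left side is at most $vG(-v/(5n))$, which tends to zero because $G$ has a finite mean. For $u=y^*-y\in[\zeta,y^*/2]$, (k3) gives

$$S(y,y^*)\le vG(-u)-v/2+W+3nu/2+1 .$$

This bound is convex in $u$. At $u=\zeta$ it tends to $-\infty$ because $G(-\zeta)<1/2$. At $u=y^*/2$ it equals $-v/5+O(1)$. This proves (A.17).

For $y\in[y^*-\zeta,y^*)$ and large $v$, (k3) gives $k'(y)<vg(y-y^*)$. For $y>y^*$, we have $k'(y)>vg(0)$, so $S(y,y')$ is decreasing in $y$ for every $y'$. Hence $y^*$ is the unique maximizer of $S(\cdot,y^*)$. By (A.17) at $y=0$, a dove does not gain by withdrawing against a hawk. So the doves' choices in the final are optimal.

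Against a dove, a hawk's payoff function is

$$U_2(t)=\max_{y\ge0}S\big(y,f((b^*+\sigma-t)^+)\big).$$

For $t\in[0,\sigma]$, the rival's output is $y^*+\delta$, where (k3) and (k4) give, for large $v$,

$$\frac{\nu(\sigma-t)}{vg(2\zeta)}\le\delta\le\frac{\sigma}{vg(0)}\le\zeta .$$

For $y\in[y^*-\zeta,y^*]$, it follows that

$$S(y,y^*+\delta)\le S(y,y^*)-v\delta g(2\zeta)\le W-\nu(\sigma-t).$$

The bound $W-\nu(\sigma-t)$ also holds for larger $y$ by monotonicity, and for smaller $y$ by (A.17). Thus

$$U_2(t)\le U_2(\sigma)-\nu(\sigma-t)\qquad(0\le t\le\sigma).\tag{A.18}$$

Against a hawk, her payoff function is

$$U_3(t)=\max\big\{U_2(t)-\sigma,\ vG\big(-f((b^*+\sigma-t)^+)\big)\big\},$$

where the second term corresponds to zero productive effort. By (A.17), that term is below $W-\sigma-\gamma$ on $[0,\sigma]$. In particular, $U_3=U_2-\sigma$ near $\sigma$.

*Step 5: the cost of sabotage.* Fix $v$ and $k$. The problems defining $V(0)$ and $U_2(\sigma)$ have unique maximizers $y_0$, namely $y_H$ and $y^*$. Near them, the objectives fall by at least $a(y-y_0)^2$ for some $a>0$, because $k''(y_H)>\Lambda$ and $k''(y^*)\ge K_2>v\Lambda$.

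After a small change $d$ in sabotage, the maximizers remain near $y_0$. There the objective has a Lipschitz gradient, so it exceeds the original maximum by at most

$$\lambda_0d-a(y-y_0)^2+O\big(|y-y_0||d|+d^2\big)\le\lambda_0d+O(d^2).$$

Here $\lambda_0=g(\Delta)/n=\lambda$ for $V$, and $\lambda_0=1$ for $U_2$. So condition (i) of Lemma 3 holds for $U_1(t)=V(t-s)$ with target $(s,\lambda)$, and for $U_2$ and $U_3$ with target $(\sigma,1)$.

Choose $s$ so small that the dove does not withdraw from the semifinal, that $V(d)-V(0)<\lambda d/2$ for $-s\le d<0$, and that

$$\beta:=\frac{\gamma-\lambda s/2}{\sigma-s}\in(M_1/m,\ \nu).$$

Let $\mu=\lambda/2$ on $[0,s)$ and $\mu=\beta$ on $[s,\sigma]$. Then $\hat c(\sigma)=\gamma$. Condition (ii) holds for $U_1$ by the choice of $s$ and (A.16). It holds for $U_2$ by (A.18), and for $U_3$ by (A.18) and the bound on its second term. Lemma 3 supplies the required $c$. QED

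### Proof of Proposition 5

For $p<0.83$, normal noise suffices. Indeed, $\Delta<1$ for standard normal $G$, so $\rho\le g(0)/g(\Delta)<\sqrt e<2$, and Proposition 4 applies.

Let $p\ge0.83$. Start with the noise density $\frac14(1-|y|)^{-1/2}$ on $(-1,1)$. The difference of two such terms has an even density $g_0$ supported on $[-2,2]$. For $1\le y<2$,

$$g_0(y)=\frac1{16}\int_{y-1}^1\frac{du}{\sqrt{(1-u)(1-y+u)}}=\frac\pi{16}.$$

For $0<y<1$, splitting the convolution integral at $0$ and $y$ gives

$$g_0(y)=\tfrac18\big(\arcsin z+\operatorname{arccosh}(1/z)\big),\qquad z=\frac y{2-y}.$$

This expression has derivative $(1-1/z)/(8\sqrt{1-z^2})<0$ in $z$, and it tends to $\pi/16$ as $y\to1$. So $g_0$ is nonincreasing on $(0,\infty)$.

For this distribution, $\Delta=2-16q/\pi\in(1.1,2)$. Therefore

$$R=1+\frac{8/\pi-2}{\Delta}<\frac32 .$$

Now add to each noise term an independent centered normal variable of small variance. The noise density becomes smooth and remains symmetric. The new $G$ is regular, because a convolution of symmetric unimodal densities is symmetric and unimodal (Wintner, 1938). As the variance tends to zero, $G$ converges uniformly to the distribution function of $g_0$, and $g\to g_0$ uniformly on compact subsets of $(1,2)$. So $R<3/2$ at the given $p$ when the variance is small enough. By (A.12), $\rho(p)<2<1+1/p$, and Proposition 4 applies. QED

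## References

Amegashie, J.A. and Runkel, M., 2007. Sabotaging potential rivals. *Social Choice and Welfare*, 28(1), pp.143-162.

Chowdhury, S.M. and Gürtler, O., 2015. Sabotage in contests: a survey. *Public Choice*, 164(1-2), pp.135-155.

Dixit, A., 1987. Strategic behavior in contests. *American Economic Review*, 77(5), pp.891-898.

Gürtler, O. and Münster, J., 2010. Sabotage in dynamic tournaments. *Journal of Mathematical Economics*, 46(2), pp.179-190.

Hegarty, P., Martinsson, A. and Wedin, E., 2018. The "No Justice in the Universe" phenomenon: why honesty of effort may not be rewarded in tournaments. arXiv:1803.00823.

Ishida, J., 2012. Dynamically sabotage-proof tournaments. *Journal of Labor Economics*, 30(3), pp.627-655.

Klunover, D., 2020. Nice guys don't always finish last: succeeding in hierarchical organizations. arXiv:2007.04435.

Konrad, K.A., 2000. Sabotage in rent-seeking contests. *Journal of Law, Economics, and Organization*, 16(1), pp.155-165.

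Konrad, K.A., 2009. *Strategy and Dynamics in Contests*. Oxford University Press, Oxford.

Lazear, E.P., 1989. Pay equality and industrial politics. *Journal of Political Economy*, 97(3), pp.561-580.

Lazear, E.P. and Rosen, S., 1981. Rank-order tournaments as optimum labor contracts. *Journal of Political Economy*, 89(5), pp.841-864.

Nalebuff, B.J. and Stiglitz, J.E., 1983. Prizes and incentives: towards a general theory of compensation and competition. *Bell Journal of Economics*, 14(1), pp.21-43.

Prékopa, A., 1973. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum (Szeged)*, 34, pp.335-343.

Rosen, S., 1986. Prizes and incentives in elimination tournaments. *American Economic Review*, 76(4), pp.701-715.

Ryvkin, D. and Drugov, M., 2020. The shape of luck and competition in winner-take-all tournaments. *Theoretical Economics*, 15(4), pp.1587-1626.

Tullock, G., 1980. Efficient rent seeking. In: Buchanan, J.M., Tollison, R.D. and Tullock, G. (Eds.), *Toward a Theory of the Rent-Seeking Society*. Texas A&M University Press, College Station, pp.97-112.

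Wintner, A., 1938. *Asymptotic Distributions and Infinite Convolutions*. Edwards Brothers, Ann Arbor.
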